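# Realization of Finite Automata by Conflict-Increase Basis Reachability Graphs of Bounded Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite automata have the same generated and marked languages, over the explicit transitions, as the conflict-increase basis reachability graph (CI-BRG) of a bounded weighted Petri net. They are exactly the automata in which the event counts modulo some integer determine the enabled events and the marked states. This condition is coNP-complete to test. For strongly connected automata, both the test and the synthesis of the net take polynomial time. Given with a bound on their places, these nets are as succinct as Boolean circuits on the residues of the counts, up to a polynomial. As a consequence, their non-blockingness problem is $\mathrm{P}^{\mathrm{NP}}$-complete with one explicit transition and PSPACE-complete with two, even for 5-bounded nets with arc weights at most 2.

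## I. Introduction

Automata and Petri nets are the two standard models of discrete event systems. A net can be much smaller than its state space, and *basis reachability analysis* [2], [3] aims to keep this advantage during verification. The transitions are divided into explicit and implicit ones, and the *basis reachability graph* (BRG) has arcs only for the former.

A BRG may hide livelocks, so its inspection does not always settle non-blockingness. Gu, Ma, Li and Giua proposed two remedies: to enlarge the graph [4], or to require that no implicit transition be in conflict or increase the linear form that defines the final markings [1]. The second yields the *conflict-increase BRG* (CI-BRG).

Although these requirements are stated for a given net, the same behavior can be modelled by many nets. We therefore ask what they exclude when the net may be chosen freely: *which automata are the behaviors of CI-BRGs?* Without implicit transitions, the answer is given by the theory of regions [5]. Its scope has been widened by splitting labels, which is NP-complete to do optimally [6], and by changing the firing rule so that places count modulo an integer [7], [8]. A CI-BRG has one transition per event and the usual firing rule. To our knowledge, its behaviors have not been characterized.

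In this paper we prove that they are the *modular* automata of Definition 2, whereas general BRGs realize every finite automaton. We then determine the complexity of recognizing modular automata and, up to a polynomial, the size of their realizations. The latter result gives the complexity of the verification problem of [1]. Reachability is known to be PSPACE-complete for safe nets with arbitrarily many conflicts [9]. With few conflicts, liveness is in coNP for a class of weighted nets with one shared place [10], and coNP-hard for rings with binary-encoded weights [11]. We show that a single free choice between two transitions, with weights at most 2, already makes non-blockingness and reachability PSPACE-complete.

The closest work in method is that of Holroyd, Levine and Winkler [12]. They express every increasing linear-plus-periodic function by nested sums and integer divisions, so the existence of the counting gates used below also follows from their theorem. We need in addition feedback to the explicit transitions, bounded places and polynomial size, and we give direct constructions. Proposition 4 parallels the description of sandpile states by a finite abelian group [13]. Proposition 7 adapts the lattice argument for separating semilinear sets [14], [15].

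## II. Preliminaries

### A. Petri Nets

Let $N=(P,T,Pre,Post)$ be a Petri net with incidence matrix $C=Post-Pre$. Arcs may have weights, and all numbers are encoded in binary. We use the usual notations ${}^\bullet t$, $p^\bullet$ and $M[\sigma\rangle M'$. The vector $\varphi(\sigma)$ counts the occurrences of each letter in a word $\sigma$, and $|x|$ is the sum of the entries of $x$. A marked net is *$B$-bounded* if no reachable marking has more than $B$ tokens in a place.

A *plant* is a triple $G=(N,M_0,\mathcal F)$ with final markings $\mathcal F=\{M\mid \mathbf w^T M\le k\}$, where $\mathbf w\in\mathbb Z^P$ and $k\in\mathbb Z$. It is *non-blocking* if $\mathcal F$ can be reached from every reachable marking.

### B. Basis Reachability Graphs and Their Languages

A *basis partition* is a partition $(T_E,T_I)$ of $T$ such that the $T_I$-induced subnet is acyclic. We write $n_E,n_I$ for the sizes of the two sets and $C_E,C_I$ for the corresponding submatrices of $C$. We assume that every implicit transition has an input place. In a bounded net this excludes only isolated transitions.

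Erasing the implicit transitions from all firing sequences gives a language $L(G)\subseteq T_E^*$. Erasing them from the sequences that end in $\mathcal F$ gives $L_m(G)$.

The nodes of the BRG are called basis markings. Each arc fires an explicit transition after a minimal implicit sequence that enables it. Let $R_I(M_b)$ be the set of markings reachable from $M_b$ by implicit transitions.

**Proposition 1** ([2], [3]). In a bounded plant with a basis partition, $M$ is reached by a sequence whose explicit transitions spell $u$ if and only if $M\in R_I(M_b)$ for some $M_b$ reached in the BRG by a path that spells $u$.

Thus $L(G)$ and $L_m(G)$ are the generated and marked languages of the BRG, when $M_b$ is marked if $R_I(M_b)\cap\mathcal F\neq\emptyset$, as in [1].

A plant with a basis partition is a *CI-plant* if every $t\in T_I$ is

- *non-conflicting*: $p^\bullet=\{t\}$ for all $p\in{}^\bullet t$; and
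- *non-increasing*: $\mathbf w^TC(\cdot,t)\le0$.

The CI-BRGs of [1] are the BRGs of bounded CI-plants.

### C. Automata and Lattices

An *automaton* $A=(Q,E,\delta,q_0,Q_m)$ is finite, deterministic and accessible, with a partial transition function. Its generated and marked languages are $L(A)$ and $L_m(A)$. The *status* of a state consists of its set of enabled events and of whether it is marked. The status of $u\in L(A)$ is that of $\delta(q_0,u)$.

We use the Smith normal form as follows [16]. From generators of a subgroup $\Lambda\subseteq\mathbb Z^s$, one can compute in polynomial time a unimodular matrix $U$ and integers $d_1,\dots,d_s\ge0$ such that

$$v\in\Lambda\iff (Uv)_i\in d_i\mathbb Z\ \text{ for all } i. \tag{1}$$

In particular, if $v\notin\Lambda$, then $v\notin\Lambda+d\mathbb Z^s$ whenever $d$ is a multiple of all nonzero $d_i$ and exceeds all $|(Uv)_i|$.

## III. Realization of Automata Using Conflict-Increase BRGs

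### A. Modular Automata

**Definition 1.** A plant $G$ with a basis partition *realizes* $A$ if $T_E=E$, $L(G)=L(A)$ and $L_m(G)=L_m(A)$. ◇

**Definition 2.** For $d\ge2$, an automaton $A$ is *$d$-modular* if any $u,v\in L(A)$ with $\varphi(u)\equiv\varphi(v)\pmod d$ have the same status. It is *modular* if it is $d$-modular for some $d$. ◇

**Example 1.** Let $a$ be always enabled, and let $b$ be enabled exactly after an even number of $a$'s. Mark the words with an even number of $a$'s. This automaton is 2-modular. No net without implicit transitions realizes it, because the marking after $a$ is the average of the markings after $\varepsilon$ and $aa$, which both enable $b$.

It is realized by a CI-plant with places $p_1,p_2$, initial marking $2p_1$ and $\mathcal F=\{M\mid M(p_2)\le0\}$. Transition $a$ moves a token from $p_1$ to $p_2$, transition $b$ has a self-loop of weight 2 on $p_1$, and an implicit transition moves two tokens from $p_2$ to $p_1$. ◇

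**Example 2.** A first-come, first-served queue is not modular, since the arrival sequences $ab$ and $ba$ enable different services. In the prefix closure of $a^+b$, the counts do determine the enabled events. Yet it is not modular either, since $b$ is enabled after $a^d$ and not after $\varepsilon$. ◇

### B. Properties of CI-BRGs

Consider a CI-plant, not yet assumed bounded, and order $T_I$ from upstream to downstream. For $x\in\mathbb N^{T_E}$, define in this order

$$Y_t(x)=\min_{p\in{}^\bullet t}\left\lfloor\frac{M_0(p)+\sum_{a\in T_E}Post(p,a)\,x_a+\sum_{t'\in T_I}Post(p,t')\,Y_{t'}(x)}{Pre(p,t)}\right\rfloor, \tag{2}$$

and put $\hat M(x)=M_0+C_Ex+C_IY(x)$. The next proposition recasts the results of [1] on *i-maximal markings* in terms of counts.

**Proposition 2.** Given a CI-plant, let $M_0[\sigma\rangle M$, where $\sigma$ has explicit word $u$ and implicit firing vector $y$. Let $x=\varphi(u)$.

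(a) $y\le Y(x)$, and $\hat M(x)$ is reached from $M$ by implicit transitions.

(b) $ua\in L(G)$ if and only if $\hat M(x)\ge Pre(\cdot,a)$, and $u\in L_m(G)$ if and only if $\hat M(x)\in\mathcal F$.

(c) $G$ is non-blocking if and only if every word of $L(G)$ is a prefix of a word of $L_m(G)$.

*Proof:* (a) An implicit transition $t$ is the only consumer of its input places. Hence $M\ge0$ gives $y_t\le Y_t(x)$ by induction along the order. We can therefore extend $\sigma$ by finitely many implicit transitions until none is enabled. The resulting implicit firing vector satisfies recursion (2), so it is $Y(x)$.

(b) Implicit firings remove no token from the input places of explicit transitions and do not increase $\mathbf w^TM$. So if some marking reached with explicit word $u$ enables $a$, or is final, the same holds for $\hat M(x)$. Conversely, $\hat M(x)$ is itself reached with explicit word $u$.

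(c) If $uv\in L_m(G)$, then by (a) and (b) we can go from $M$ to $\hat M(x)$ and then, letter by letter, to $\hat M(\varphi(uv))\in\mathcal F$. The converse follows from the definitions. ∎

We call $z=Y(x)-y\ge0$ the *lag* of $\sigma$. Since $M=\hat M(x)-C_Iz$, every place $p$ satisfies

$$M(p)+\sum_{t\in T_I}Post(p,t)\,z_t=\hat M(x)(p)+\sum_{t\in T_I}Pre(p,t)\,z_t, \tag{3}$$

and the last sum has at most one nonzero term.

**Proposition 3.** Given a CI-plant with arc weights at most $W$, suppose that every implicit transition has an output place, and that all entries of $\hat M(\varphi(u))$ are at most $\hat B$ for all $u\in L(G)$. Then the plant is $\hat B(W+1)^{n_I}$-bounded.

*Proof:* Applied to an output place of $t$, (3) gives either $z_t\le\hat B$, or $z_t\le\hat B+Wz_{t'}$ with $t'$ downstream of $t$. By backward induction, all lags are at most $\hat B(W+1)^{n_I-1}$. One more application of (3) bounds $M(p)$. ∎

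Next, we show that in a bounded CI-plant the residues of the counts determine the i-maximal marking.

**Proposition 4.** Given a $B$-bounded CI-plant and $B$, one can compute in polynomial time an integer $d\ge2$ with the following property. For all $u\in L(G)$, the marking $\hat M(\varphi(u))$ is determined by $\varphi(u)\bmod d$ and is computable from it in polynomial time.

*Proof:* For $v\in\mathbb Z^P$ and $t\in T_I$, let
$$\mu_t(v)=\min_{p\in{}^\bullet t}\lfloor v(p)/Pre(p,t)\rfloor .$$
Call $v$ *reduced* if $\mu_t(v)=0$ for all $t\in T_I$. By (2), every $\hat M(x)$ is reduced.

We claim that each coset of $\Lambda=C_I\mathbb Z^{T_I}$ contains exactly one reduced vector. For $j\in\mathbb Z$, adding $j\,C(\cdot,t)$ lowers $\mu_t$ by $j$ and leaves the input places of earlier transitions unchanged. Adding $\mu_t(v)\,C(\cdot,t)$ to the current vector $v$, for each $t$ in order, thus produces a reduced vector in polynomial time. If $v'=v+C_Iz$ and $t$ is the first transition with $z_t\ne0$, then $\mu_t(v')=\mu_t(v)-z_t$. So $v$ and $v'$ are not both reduced, which proves the claim.

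Apply (1) to $\Lambda$. Let $\|U\|$ be the largest absolute row sum of $U$, and put
$$d=2(\|U\|B+1)\prod_{d_i>0}d_i .$$
Let $x=\varphi(u)$, $M=\hat M(x)$ and $v=U\big(M_0+C_E(x\bmod d)\big)$. Then $(UM)_i-v_i\in d\mathbb Z+d_i\mathbb Z$ for all $i$.

If $d_i>0$, this difference lies in $d_i\mathbb Z$. If $d_i=0$, it lies in $d\mathbb Z$. In that case $(UM)_i$ is the residue of $v_i$ modulo $d$ of least absolute value, because $|(UM)_i|\le\|U\|B<d/2$, and we replace $v_i$ by this residue. Now $U^{-1}v\in M+\Lambda$ by (1), and reducing $U^{-1}v$ yields $M$. ∎

### C. Realization of Modular Automata

Our nets are built from *gates*. Let $f$ be a linear combination, with coefficients in $\mathbb N$, of the constant 1, the counts $x_a$ and previously defined gates. The declaration
$$t:=\lfloor f/\omega\rfloor$$
adds an implicit transition $t$ with one new input place, from which it removes $\omega$ tokens. The constant term of $f$ is the initial marking of this place, and the other coefficients are the weights of its incoming arcs.

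We also write $t$ for the function $Y_t$. By (2), this function is $\lfloor f/\omega\rfloor$, and the input place holds fewer than $\omega$ tokens at $\hat M(x)$. Gates are non-conflicting and form an acyclic subnet.

**Proposition 5.** Given $d\ge2$ and $\Psi\in\{0,\dots,d-1\}^{\ell\times E}$, suppose that the status of $u\in L(A)$ depends only on $\Psi\varphi(u)\bmod d$. Let $S$ be the set of values of this vector on $L(A)$. Then $A$ is realized by a bounded CI-plant with $(\ell+1)|S|$ implicit transitions and arc weights at most $\ell d$.

*Proof:* Each $r\in S$ has a well-defined status. For $r\in S$ and $1\le i\le\ell$, declare
$$\tau_{r,i}:=\left\lfloor\frac{(\Psi x)_i+d-1-r_i}{d}\right\rfloor .$$
Then $d\tau_{r,i}+r_i-(\Psi x)_i=(r_i-(\Psi x)_i)\bmod d$. Let $\Delta_r$ be the sum of these expressions over $i$, and let $\omega=\ell d$. We have $0\le\Delta_r<\omega$, and $\Delta_r=0$ exactly when $\Psi x\equiv r\pmod d$. Declare
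$$\theta_r:=\left\lfloor\frac{\omega|x|+\Delta_r+\omega-1}{\omega}\right\rfloor .$$
This is a gate, since the coefficient $\omega-\sum_i\Psi(i,a)$ of $x_a$ is positive. Its value is $|x|$ if $\Psi x\equiv r$, and $|x|+1$ otherwise.

Add a place $g_r$ with one initial token, to which $\theta_r$ adds one token. An event enabled at $r$ removes one token from $g_r$. Any other event removes two and returns one. The events have no other input places. Hence
$$\hat M(x)(g_r)=\begin{cases}1&\text{if }\Psi x\equiv r,\\2&\text{otherwise.}\end{cases}$$
When $\Psi x\equiv r\in S$, the marking $\hat M(x)$ therefore enables exactly the events enabled at $r$. Proposition 2(b) and induction on the length of words give $L(G)=L(A)$.

Let $S'$ be the set of unmarked elements of $S$, and define $\mathcal F$ by
$$-\sum_{r\in S'}M(g_r)\le-2|S'| .$$
No implicit transition removes tokens from a place $g_r$, so $T_I$ is non-increasing. Moreover, $\hat M(x)\in\mathcal F$ if and only if $\Psi x\bmod d\notin S'$, which gives $L_m(G)=L_m(A)$. The plant is bounded by Proposition 3. ∎

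We can now answer the question of Section I.

**Theorem 1.** An automaton is realized by a bounded CI-plant if and only if it is modular.

*Proof:* (only if) By Proposition 2(b), the status of $u$ is determined by $\hat M(\varphi(u))$. By Proposition 4, this marking is determined by $\varphi(u)\bmod d$.

(if) Apply Proposition 5 with $\Psi$ the identity matrix. ∎

Acyclicity alone imposes no such limitation.

**Proposition 6.** Every automaton is realized by a 2-bounded plant with a basis partition.

*Proof:* By recording the parity of the word length in the state, we may assume that $A$ has no self-loops. Take places $p_s$ for $s\in Q$ and $g_a$ for $a\in E$. Let $M^q$ put two tokens in $p_q$, one in every other $p_s$, and none in the places $g_a$. The initial marking is $M^{q_0}$.

For each arc $(q,a,q')$, an implicit transition removes two tokens from $p_q$, none from $p_{q'}$ and one from every other $p_s$, and adds a token to $g_a$. Event $a$ removes a token from $g_a$ and adds one to every $p_s$. The implicit subnet is acyclic.

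At $M^q$, exactly the transitions of the arcs leaving $q$ are enabled. After the transition of $(q,a,q')$, only $a$ is enabled, and it yields $M^{q'}$. Finally, the constraint
$$\sum_{s\notin Q_m}M(p_s)+(|Q|+1)\sum_aM(g_a)\le|Q\setminus Q_m|$$
selects, among the reachable markings, exactly the $M^q$ with $q\in Q_m$. ∎

Thus the behaviors in Example 2 are those of BRGs, but no remodelling turns them into behaviors of CI-BRGs over the same explicit transitions.

### D. Algorithm

Definition 2 gives no bound on $d$, so we replace it by a finite test. For a strongly connected component $K$ of $A$, let $H_K\subseteq\mathbb Z^E$ be the group generated by the count vectors of the closed walks in $K$.

Fix a root in $K$ and, for each $q\in K$, a shortest word $\alpha_q$ leading from the root to $q$. Then $H_K$ is generated by the vectors
$$\varphi(\alpha_qa)-\varphi(\alpha_{q'}),\qquad (q,a,q')\text{ an arc in }K. \tag{4}$$
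Indeed, appending a return path from $q'$ to the root shows that each such vector is a difference of two closed walks. Conversely, the vector of a closed walk is a telescoping sum of them.

For $u,v\in L(A)$, let $H(u,v)$ be the sum of the groups $H_K$ over the components visited by $u$ or $v$.

**Proposition 7.** An automaton is not modular if and only if there are $u,v\in L(A)$ of different status, each labelling a simple path, such that $\varphi(u)-\varphi(v)\in H(u,v)$.

*Proof:* (if) Fix $d$, a component $K$ and $q\in K$. Modulo $d$, the vectors of the closed walks based at $q$ form a submonoid of a finite group, hence a subgroup. It contains the image of $H_K$: any closed walk $\gamma$ in $K$ satisfies $\varphi(\gamma)=\varphi(\alpha\gamma\beta)-\varphi(\alpha\beta)$, where $\alpha$ leads from $q$ to the start of $\gamma$ and $\beta$ leads back.

Write $\varphi(u)-\varphi(v)=\sum_Kh_K$ with $h_K\in H_K$. If $u$ visits $K$, insert in $u$ a closed walk whose vector is congruent to $-h_K$. Otherwise, insert in $v$ one congruent to $h_K$. The new words have congruent counts and unchanged end states. Hence $A$ is not $d$-modular.

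(only if) Suppose that no such pair exists. There are finitely many simple paths. By the remark after (1), some $d\ge 2$ satisfies
$$\varphi(u)-\varphi(v)\notin H(u,v)+d\mathbb Z^E$$
for all simple $u,v$ of different status. Deleting a closed walk from a path preserves its end state and the components it visits, and changes its vector by an element of the corresponding $H_K$. So the relation holds for all $u,v$ of different status, and $A$ is $d$-modular. ∎

**Algorithm 1** (Synthesis of a CI-plant).

*Input:* A strongly connected automaton $A$.
*Output:* A bounded CI-plant realizing $A$, or "not realizable".

1. With root $q_0$, compute the words $\alpha_q$ and the generators (4) of $H_Q$.
2. Compute $U$ and the $d_i$ of (1) for $H_Q$. Let $v_{q,q'}=\varphi(\alpha_q)-\varphi(\alpha_{q'})$.
3. If $v_{q,q'}\in H_Q$ for some $q,q'$ of different status, output "not realizable" and exit.
4. Let $d_i'=d_i$ if $d_i>0$, and $d_i'=1+\max_{q,q'}|(Uv_{q,q'})_i|$ otherwise.
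5. Let $d=2\prod_id_i'$ and $\Psi(i,\cdot)=(d/d_i')\,U(i,\cdot)\bmod d$.
6. Output the plant of Proposition 5, with $S=\{\Psi\varphi(\alpha_q)\bmod d\mid q\in Q\}$.

**Theorem 2.** Deciding whether an automaton is realized by a bounded CI-plant is coNP-complete, the alphabet being part of the input. For strongly connected automata, Algorithm 1 is correct, runs in polynomial time, and uses at most $(|E|+1)|Q|$ implicit transitions.

*Proof:* Membership in coNP follows from Theorem 1 and Proposition 7, since a pair of simple paths can be checked in polynomial time by (1) and (4).

For hardness we use Exact Cover [17]: given $X_1,\dots,X_n\subseteq X$, does some subfamily partition $X$? Regard each set as a word listing its elements, and take new letters $a,b,c_j,\bar c_j$. Build the acyclic automaton with the two branches
$$a\,(c_1X_1+\bar c_1)\cdots(c_nX_n+\bar c_n)\,b,\qquad b\,(c_1+\bar c_1)\cdots(c_n+\bar c_n)\,X\,a,$$
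and mark only the end of the first. All $H_K$ are zero, so modularity fails exactly when two words of different status have equal counts.

Within a branch, the counts determine the word. Nonempty words of different branches can have equal counts only if both contain $a$ and $b$, that is, only if both are complete. Such a pair exists if and only if there is an exact cover.

Now let $A$ be strongly connected. A word $u$ leading to $q$ satisfies $\varphi(u)-\varphi(\alpha_q)\in H_Q$ by telescoping, so Step 3 is the test of Proposition 7. Next, $\Psi v\equiv0\pmod d$ if and only if $(Uv)_i\in d_i'\mathbb Z$ for all $i$. This holds for $v\in H_Q$ and, by Step 4, fails for every $v_{q,q'}\notin H_Q$. Hence $\Psi\varphi(u)\bmod d$ depends only on the state reached, and it separates states of different status. Proposition 5 applies with $\ell=|E|$ and $|S|\le|Q|$. All numbers have polynomially many bits. ∎

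## IV. Complexity Results

### A. On Size

A *circuit description* consists of an integer $d\ge2$ and a Boolean circuit that reads the binary digits of $r\in\{0,\dots,d-1\}^E$. The circuit has outputs $\chi_a$ for $a\in E$ and an output $\chi_m$. The automaton it describes starts at $r=0$. Event $a$ is enabled if $\chi_a(r)=1$ and increments $r_a$ modulo $d$, and $r$ is marked if $\chi_m(r)=1$.

Firing counts cannot decrease, so we encode a changing bit as an offset from a growing baseline. A *signal of rate $c$* for a Boolean function $\chi$ is a gate with value $c|x|+\chi(x\bmod d)$. This lets the threshold gates known from sandpile simulations of circuits [18] be evaluated again after every event.

**Proposition 8.** Given $d\ge2$ and a circuit on the digits of $x\bmod d$, one can construct in polynomial time a set of gates containing a set $\mathcal S$ of signals of a common rate $c\ge1$, such that:

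(a) every output of the circuit has its own signal in $\mathcal S$, and every gate outside $\mathcal S$ feeds another gate;

(b) if $d$ is a power of 2, then $c=1$, all weights are at most 2, and every gate outside $\mathcal S$ feeds a signal declared with $\omega=1$.

*Proof:* Let $\eta=\lceil\log_2d\rceil$, $\kappa=2^\eta-d$ and $c=\kappa+1$. Fix an event $a$ and declare
$$o:=\lfloor x_a/d\rfloor,\qquad o':=\lfloor(d-1)(x_a+1)/d\rfloor ,$$
omitting both gates if $\kappa=0$. Then $o+o'=x_a$. The expression $f_0=x_a+\kappa o$ equals $2^\eta o+(x_a\bmod d)$. For $0\le j<\eta$, declare
$$f_{j+1}:=\lfloor f_j/2\rfloor,\qquad f'_{j+1}:=\lfloor(f_j+1)/2\rfloor .$$
Then $f_j=f_{j+1}+f'_{j+1}$, and digit $j$ of $x_a\bmod d$ is $\beta_j=f'_{j+1}-f_{j+1}$. The expression
$$e_j=c\sum_{a'\ne a}x_{a'}+\kappa o'+f'_1+\dots+f'_j$$
satisfies $e_j+f_{j+1}+f'_{j+1}=c|x|$. Therefore the two gates
$$s_j^+:=e_j+2f'_{j+1},\qquad s_j^-:=e_j+2f_{j+1}+1,$$
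with $\omega=1$, are signals for $\beta_j$ and $\neg\beta_j$.

By De Morgan's laws, we may assume that the circuit applies binary AND and OR to these literals, and that its outputs are distinct nodes. If $s,s'$ are signals for two functions, then $\lfloor(s+s')/2\rfloor$ is a signal for their conjunction and $\lfloor(s+s'+1)/2\rfloor$ is one for their disjunction. Let $\mathcal S$ consist of the signals of all literals and nodes. Both claims can be read from the declarations. ∎

A *guard* for $s\in\mathcal S$ consists of an implicit transition $\theta$, an output place $g$ of $\theta$, and a new input place $p_{s'}$ of $\theta$ for every $s'\in\mathcal S$. Signal $s'$ feeds $p_{s'}$, and all these arcs have weight 1. Initially $p_s$ is empty and every other $p_{s'}$ holds one token.

Two signals differ by at most 1, so (2) gives $Y_\theta=Y_s$, and each $p_{s'}$ holds at most two tokens at $\hat M(x)$. If every event has net effect $-c$ on $g$ and $s$ is a signal for $\chi$, then
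$$\hat M(x)(g)=M_0(g)+\chi(x\bmod d). \tag{5}$$
Once a guard is added, every implicit transition has an output place.

**Theorem 3.** Bounded CI-plants, given with a bound on their places, and circuit descriptions can be translated into each other in polynomial time, preserving the generated and marked languages.

*Proof:* Given a plant, take $d$ from Proposition 4. The procedure of that proposition, followed by the tests of Proposition 2(b), runs in polynomial time and can be compiled into a circuit. The two descriptions have the same languages by induction on the length of words.

Conversely, apply Proposition 8 and add a guard for each output, with output places $g_a$ for $a\in E$ and $g_m$. Each of these places initially holds $c$ tokens. Every event removes $c$ tokens from each of them, except that $a$ removes $c+1$ tokens from $g_a$ and returns one. Define $\mathcal F$ by $-M(g_m)\le-c-1$, which makes $T_I$ non-increasing.

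By (5), $\hat M(x)$ enables $a$ exactly when $\chi_a=1$, and is final exactly when $\chi_m=1$. Proposition 2(b) gives the equality of the languages. Proposition 3 gives a bound with polynomially many bits. ∎

### B. On Efficiency

We now consider the verification problem of [1] for a fixed number of explicit transitions. Call a CI-plant *elementary* if it is 5-bounded, its arc weights are at most 2, and all explicit transitions have the same single input place, with weight 1. With $n_E=1$ such a net is conflict-free. With $n_E=2$ its only conflict is a free choice between two transitions.

**Proposition 9.** A circuit description in which $d$ is a power of 2 and all $\chi_a$ equal one function $\chi$ can be translated in polynomial time into an elementary CI-plant with the same languages.

*Proof:* Apply Proposition 8, and let $s_m$ be the signal for $\chi_m$. Add a single guard $(\theta,g)$, for $\chi$, with $M_0(g)=0$. Let every event remove one token from $g$. By (5), the events are enabled at $\hat M(x)$ exactly when $\chi=1$.

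For a firing sequence with explicit counts $x$ and implicit counts $y$, we have
$$M(g)=y_\theta-|x|,\qquad M(p_{s_m})=1+y_{s_m}-y_\theta .$$
Define $\mathcal F$ by $-M(g)-M(p_{s_m})\le-2$. The left side equals $|x|-1-y_{s_m}$, so $T_I$ is non-increasing, and $\hat M(x)$ is final exactly when $\chi_m=1$.

It remains to bound the places. From $y_\theta\ge|x|$ we get $|x|-1\le y_s\le Y_s(x)\le|x|+1$ for all $s\in\mathcal S$. So the places of the guard hold at most two tokens, and every signal has lag at most 2. The input place of a signal with $\omega=1$ is empty at $\hat M(x)$. By (3) and Proposition 8(b), all remaining gates therefore have lag at most 2 as well. By (3) again, the input place of any gate holds at most $1+2\cdot2=5$ tokens. ∎

The last part of the next proof evaluates a formula by a walk in a grid, an idea known from grid graph reachability [19].

**Theorem 4.** For bounded CI-plants given with a bound $B$ on their places, non-blockingness is

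(a) decidable in polynomial time if $n_E=0$;

(b) $\mathrm P^{\mathrm{NP}}$-complete if $n_E=1$;

(c) PSPACE-complete if $n_E=2$.

Both lower bounds hold for elementary plants. Marking reachability is also PSPACE-complete for elementary plants with $n_E=2$.

*Proof:* We use Proposition 2(c) throughout.

(a) It suffices to compute $\hat M$ by (2) and test whether it is final.

(b) Let $T_E=\{a\}$ and $D=(B+1)^{|P|}$. By (2), $\hat M(j)$ is computable in polynomial time from $j$ in binary. Also, $\hat M(j)$ determines $\hat M(j+1)$, which is the reduced vector in the coset of $\hat M(j)+C(\cdot,a)$. Hence, if $a$ is ever disabled at some $\hat M(j)$, this first happens for some $j<D$.

Binary search with an NP oracle finds the least such $j$, if there is one. In that case $G$ is non-blocking if and only if $\hat M(j)\in\mathcal F$. Otherwise the sequence $\hat M(j)$ is ultimately periodic, with preperiod plus period at most $D$. Then $G$ is non-blocking if and only if $\hat M(j)\in\mathcal F$ for some $D\le j<2D$, which is one more query.

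For hardness, we use the $\mathrm P^{\mathrm{NP}}$-complete problem of deciding whether a Boolean formula has a lexicographically greatest satisfying assignment that ends in 1 [20]. For a formula with $n$ variables, let $d=2^n$ and associate with $j$ the assignment whose binary value is $d-1-j$. Put $\chi(j)=0$ exactly when this assignment is satisfying or $j=d-1$. Put $\chi_m(j)=1$ exactly when it is satisfying and ends in 1. The plant of Proposition 9 stops at the first $j$ with $\chi(j)=0$, and it is non-blocking if and only if $\chi_m(j)=1$ there.

(c) Markings have polynomially many bits, so both problems are in PSPACE by Savitch's theorem. For hardness, consider a quantified Boolean formula $\Phi_n$ [21], where $\Phi_j=Q_j\zeta_j\,\Phi_{j-1}$ and $\Phi_0$ is quantifier-free.

*Evaluating the formula by a walk.* An *instruction* inspects an integer height $h$ and moves it up or down by 1. For each assignment of $\zeta_{j+1},\dots,\zeta_n$, we define a list $\Pi_j$ of instructions with the following property.

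> Started at an even height $h$, the list $\Pi_j$ ends at $h+1$ if $h>0$, or if $h=0$ and $\Phi_j$ is true. Otherwise it ends at $h-1$.

The list $\Pi_0$ is the single instruction prescribed by this property. Let $\Pi^0$ and $\Pi^1$ be the lists $\Pi_{j-1}$ for $\zeta_j=0$ and $\zeta_j=1$. Put
$$\Pi_j=\begin{cases}\Pi^0;\ \text{down};\ \Pi^1;\ (\text{up if }h\le-3,\text{ else down});\ \text{up}&\text{if }Q_j=\forall,\\ \Pi^0;\ \text{up};\ \Pi^1;\ (\text{down if }h\ge3,\text{ else up});\ \text{down}&\text{if }Q_j=\exists.\end{cases}$$
For $Q_j=\forall$, the heights after each of the five parts are as follows.

| Start | $\Pi^0$ | down | $\Pi^1$ | test | up |
|---|---|---|---|---|---|
| $h\ge2$ | $h+1$ | $h$ | $h+1$ | $h$ | $h+1$ |
| $0$, both cases true | $1$ | $0$ | $1$ | $0$ | $1$ |
| $0$, first true, second false | $1$ | $0$ | $-1$ | $-2$ | $-1$ |
| $0$, first false | $-1$ | $-2$ | $-3$ | $-2$ | $-1$ |
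| $h\le-2$ | $h-1$ | $h-2$ | $h-3$ | $h-2$ | $h-1$ |

This proves the property. The case $Q_j=\exists$ follows by negating the heights and exchanging true and false.

The list $\Pi_n$ has length $\lambda=2^{n+2}-3$. Its $i$-th instruction is found in polynomial time by descending the recursion. Let $E=\{a,b\}$. For $x\in\mathbb N^E$ with $|x|<\lambda$, apply instruction number $|x|+1$ to the height $x_a-x_b$. Put $\nu(x)=(1,0)$ if it moves up, and $\nu(x)=(0,1)$ otherwise. The walk
$$x^0=0,\qquad x^{i+1}=x^i+\nu(x^i)$$
ends at a point $x^\lambda$ of height $1$ if $\Phi_n$ is true, and of height $-1$ otherwise.

*Following the walk with a free choice.* Call a point of $\mathbb N^E$ *open* if it equals $2x$ or $2x+\nu(x)$ for some $x$ with $|x|<\lambda$, and *closed* otherwise. Let $\chi$ be the indicator of the open points. Let $\chi_m(r)=1$ exactly when $r$ has an odd coordinate or $r_a>r_b$. Circuits for both functions can be built in polynomial time. Apply Proposition 9 with $d=2^{n+3}>2\lambda$, so that no count wraps around.

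For $i<\lambda$, one event leads from $2x^i$ to $2x^i+\nu(x^i)$, and the same event then leads to $2x^{i+1}$. At either step, the other event leads to a closed point with an odd coordinate, which is marked. So $L(G)$ is finite, exactly one maximal word ends at $2x^\lambda$, and all other maximal words are marked. Hence $G$ is non-blocking if and only if $2x^\lambda$ is marked, that is, if and only if $\Phi_n$ is true.

*Reachability.* Let $r^*=(\lambda+1,\lambda-1)$ and $M^*=\hat M(r^*)$. If $\Phi_n$ is true, then $r^*=2x^\lambda$ and $M^*$ is reachable. Conversely, suppose that $M^*$ is reached with explicit counts $r$. It enables no implicit transition, so $M^*=\hat M(r)$ by Proposition 2(a). At $\hat M(r)$, the input places of the gates $f_{j+1}$ hold the binary digits of $r$. Thus $r=r^*$. The only reachable point with even coordinates and sum $2\lambda$ is $2x^\lambda$, so $\Phi_n$ is true. ∎

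### C. On Practice

A maximally permissive supervisor of a bounded net cannot always be implemented by control places alone [22]. The results above show that adding an acyclic subnet of non-conflicting transitions is enough.

**Corollary 1.** Given a $B$-bounded marked net with $B\ge1$, consider any state feedback, which allows a set of transitions at each marking, and any set of final markings. One can add places and implicit transitions to the net so that the result is a bounded CI-plant realizing the closed-loop behavior, with the original transitions as $T_E$. If the feedback and the final markings are given by Boolean circuits on binary-encoded markings, the construction takes time polynomial in their size, the size of the net and $\log B$.

*Proof:* A reachable marking $M_0+Cx$ has entries in $\{0,\dots,B\}$. It is therefore determined by $x\bmod(B+1)$ and computable from it in polynomial time. So the closed loop is $(B+1)$-modular, and Theorem 1, or Theorem 3 in the case of circuits, gives a bounded CI-plant that realizes it. Add the original places to this plant, with weight zero in $\mathbf w$. They are adjacent only to explicit transitions. They remove no firing sequence, since the closed-loop language is contained in the language of the net. ∎

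**Discussion.** The polynomial case includes every feedback defined by Boolean combinations of linear constraints. No transition is duplicated and no inhibitor arc is used. The added places may delay an allowed transition, including an uncontrollable one, until pending implicit transitions have fired. At an i-maximal marking, exactly the transitions enabled in the closed loop are enabled. The implicit transitions should thus be read as internal steps of the controller, completed between plant events.

## V. Conclusion

We have shown that, up to language equivalence, the CI-BRGs of bounded plants are exactly the modular automata. Recognizing these automata is coNP-complete, and synthesis is polynomial in the strongly connected case. CI-plants with a given bound are polynomially equivalent to Boolean circuits on the residues of the event counts, and two explicit transitions make their non-blockingness problem PSPACE-complete. All our constructions use arc weights larger than 1, and we make no realization or hardness claim for ordinary nets. Characterizing CI-BRGs up to graph isomorphism is left for future work.

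## References

[1] C. Gu, Z. Ma, Z. Li, and A. Giua. Non-blockingness verification of bounded Petri nets using basis reachability graphs. *IEEE Control Systems Letters*, doi:10.1109/LCSYS.2021.3087937, 2021. Extended version: arXiv:2103.02475.

[2] M. P. Cabasino, A. Giua, and C. Seatzu. Fault detection for discrete event systems using Petri nets with unobservable transitions. *Automatica*, 46, 2010.

[3] Z. Ma, Y. Tong, Z. Li, and A. Giua. Basis marking representation of Petri net reachability spaces and its application to the reachability problem. *IEEE Trans. Automatic Control*, 62, 2017.

[4] C. Gu, Z. Ma, Z. Li, and A. Giua. Verification of nonblockingness in bounded Petri nets with minimax basis reachability graphs. arXiv:2003.14204.

[5] E. Badouel, L. Bernardinello, and P. Darondeau. *Petri Net Synthesis*. Springer, 2015.

[6] U. Schlachter and H. Wimmel. Optimal label splitting for embedding an LTS into an arbitrary Petri net reachability graph is NP-complete. arXiv:2002.04841.

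[7] V. Schmitt. Flip-flop nets. In *Proc. STACS*, 1996.

[8] R. Tredup. The complexity of synthesis of $b$-bounded Petri nets. *Fundamenta Informaticae*, 183, 2021.

[9] A. Cheng, J. Esparza, and J. Palsberg. Complexity results for 1-safe nets. *Theoretical Computer Science*, 147, 1995.

[10] T. Hujsa, B. Berthomieu, S. Dal Zilio, and D. Le Botlan. On the Petri nets with a single shared place and beyond. arXiv:2005.04818.

[11] E. Best, R. Devillers, P. Jančar, and M. Ošťádal. Complexity of liveness in ring Petri nets and of halting in chip-firing on simple digraphs. arXiv:2610.23523.

[12] A. E. Holroyd, L. Levine, and P. Winkler. Abelian logic gates. arXiv:1511.00422.

[13] D. Dhar. Self-organized critical state of sandpile automaton models. *Physical Review Letters*, 64, 1990.

[14] C. Choffrut and S. Grigorieff. Separability of rational relations in $A^*\times\mathbb N^m$ by recognizable relations is decidable. *Information Processing Letters*, 99, 2006.

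[15] E. Rojas Collins, C. Köcher, and G. Zetzsche. The complexity of separability for semilinear sets and Parikh automata. arXiv:2410.00548.

[16] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Computing*, 8, 1979.

[17] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[18] C. Moore and M. Nilsson. The computational complexity of sandpiles. *J. Statistical Physics*, 96, 1999.

[19] E. Allender, D. A. M. Barrington, T. Chakraborty, S. Datta, and S. Roy. Planar and grid graph reachability problems. *Theory of Computing Systems*, 45, 2009.

[20] M. W. Krentel. The complexity of optimization problems. *J. Computer and System Sciences*, 36, 1988.

[21] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[22] A. Ghaffari, N. Rezg, and X. Xie. Design of a live and maximally permissive Petri net controller using the theory of regions. *IEEE Trans. Robotics and Automation*, 19, 2003.
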